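\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\av}{\operatorname{av}_j}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\Ck}{\mathcal{C}_{\kappa}}

\title{\bf Optimal aggregation of many estimators\\ when the number of groups exceeds their size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $G$ estimators, each computed from about $n$ observations and with a bias of order $n^{-b}$, are averaged to estimate the mean of possibly heterogeneous parameters. \citet{gw} obtain uniformly valid Gaussian inference, optimal among weighted averages, under a condition which is at best $G=o(n)$. This paper improves their theorem in three ways. First, a new weighting rule gives uniformly valid inference for all $G=o(n^{2b-1})$, and keeps their optimal variance throughout their range. Second, it needs neither balanced groups nor a well-conditioned heterogeneity variance, and $2+\epsilon$ moments replace eight. Third, for a scalar parameter and equal group sizes, matching lower bounds give the best variance among all Gaussian procedures. Beyond $G=o(n)$, split samples deliver the oracle variance except when the heterogeneity variance is of an order between $(nG)^{-1/2}$ and $1/n$. In that window no Gaussian procedure improves on equal weights, even with access to all the observations.
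\end{abstract}

\section{Introduction}

Large data sets are often analysed one group at a time, and the group estimates are then averaged. With $G$ groups of average size $n$ and $N=nG$ observations in total, the best linear average gives each estimate a weight inversely proportional to the sum of its sampling variance and the variance $\Sigma$ of the parameter across groups. These weights must be estimated, and they are then correlated with the estimates they multiply. The resulting bias does not average out.

\citet[Theorem 4.5]{gw} show that this bias is harmless, uniformly over homogeneous and heterogeneous parameters, if $G=o(n^{2\min(b,1)-1})$, where $n^{-b}$ is the order of the bias of a group estimator. Their theorem therefore stops at $G=o(n)$ even for unbiased estimators. We ask what can be achieved with more groups, and find that the answer depends on a single index of the group sizes and $\Sigma$.

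Three literatures bear on this question. In distributed estimation, \citet{zhang} and \citet{rn} study simple averages of estimators of a common parameter. \citet{gc} allow unequal variances. By correcting biases, and by computing weights and estimates on different parts of each group, they keep the efficiency of inverse-variance weights up to $G=o(n^2)$. We borrow their splitting device. Their parameter of interest is the same in all groups, however, and splitting does not remove the correlation created by a random parameter which both parts share.

In meta-analysis, random-effects weights go back to \citet{cochran} and \citet{dl}. Limit theory for many studies is given by \citet{zl} and, with known sampling variances, by \citet{zd}, who also develop intervals that allow for bounded study biases. \citet{hamman} and \citet{stanley} document by simulation the bias due to estimated variances, and find that weights based on sample sizes largely avoid it. \citet{chen} studies dependence between parameters and precisions in empirical Bayes problems. Our lower bound rests on a dependence of this kind which is too weak to be detected reliably.

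For panel data, \citet{swamy} proposed the corresponding feasible weights. \citet{ls} and \citet{fv} obtain inference which is uniform in the degree of heterogeneity, using equal weights and the bootstrap. We identify the cases in which equal weights cannot be improved.

Our contributions are as follows. First, Theorem \ref{Main} gives a feasible estimator with uniformly valid Gaussian inference whenever the group sizes satisfy $\sum_g n_g^{1-2b}\to0$ and $\max_g n_g=o(N)$. For balanced groups this is $G=o(n^{2b-1})$, which is wider than the range of \citet{gw} for every $b>1$. The estimator has the oracle variance throughout their range, and beyond it when the index is small. Second, for every $b$, the theorem dispenses with their balance and conditioning assumptions and weakens their moment conditions. The conditioning assumption cannot be dropped for their weights. Third, Theorem \ref{Lower} gives matching lower bounds, with exact constants, in the scalar case with equal sizes. The bounds apply to arbitrary procedures and not only to weighted averages.

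Section \ref{Frame} defines the estimator and Section \ref{Ass} lists the assumptions. The results are in Section \ref{Res}, and Section \ref{Conc} discusses their limits. All proofs are in the Appendix.

\section{Heterogeneity, reports and weights}\label{Frame}

\paragraph{Groups and parameters.}
There are $G=G_N$ independent groups with deterministic sizes $n_1\geq\dots\geq n_G$ summing to $N$. Group $g$ has a parameter $\theta_g=\theta+\delta_g$ of fixed dimension $D$, where $\delta_g$ is centered with variance $\Sigma$. The target is $\theta$, and homogeneity means $\Sigma=0$. The extreme eigenvalues of $\Sigma$ are $\smin\leq\smax$.

\paragraph{Group reports.}
Each group supplies $J$ reports $(\widehat\theta_{gj},\widehat\Omega_{gj})$, $j=1,\dots,J$, with
\[
\widehat\theta_{gj}=\theta_g+\widehat\varepsilon_{gj}+\frac{B_{gj}(\theta_g)}{n_g^b},
\qquad \E[\widehat\varepsilon_{gj}\mid\theta_g]=0,\qquad b>\tfrac12 .
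\]
Write $\av=J^{-1}\sum_{j=1}^J$. The conditional variance of $\av\widehat\theta_{gj}$ is approximately $\Omega_g(\theta_g)/n_g$, and the symmetric matrix $\widehat\Omega_{gj}$ estimates $\Omega_g(\theta_g)$. We consider three schemes.
\begin{description}
\item[Scheme I.] $J=1$. This is the setting of \citet{gw}.
\item[Scheme II.] $J=2$, with one report from each half of the group.
\item[Scheme III.] As in Scheme II, with $\widehat\Omega_{gj}$ known to be independent of $\theta_g$.
\end{description}
Set $j^*=j$ if $J=1$ and $j^*=3-j$ if $J=2$.

\paragraph{Benchmarks.}
The oracle weights of \citet{gw} are $W_g^\star=(\Sigma+\Omega_g(\theta_g)/n_g)^{-1}$. The oracle and equal-weight variances are
\[
V^\star=\Big(\sum_{g=1}^G W_g^\star\Big)^{-1}
\;\preccurlyeq\;
V^{EW}=\frac1{G^2}\sum_{g=1}^G\Big(\Sigma+\frac{\Omega_g(\theta_g)}{n_g}\Big).
\]

\paragraph{The interaction index.}
Define
\begin{equation}\label{rho}
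\rho_N^2(\Sigma)=\sum_{g=1}^G r_g(\Sigma),\quad
r_g(\Sigma)=\frac{n_g d_g^2}{(1+n_g\smax)(1+n_g\smin)^2},\quad
d_g=\begin{cases}\smax+1/n_g&\text{in Scheme I,}\\ \smax&\text{in Scheme II,}\\ 0&\text{in Scheme III.}\end{cases}
\end{equation}
Here $d_g$ is the order of the variance of that part of $\widehat\theta_{gj}-\theta$ which can be correlated with $\widehat\Omega_{gj^*}$.

\paragraph{The estimator.}
For a constant $\kappa\geq1$, let $\mathcal K$ be the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. Let $\widetilde\Omega_{gj}$ be the Frobenius projection of $\widehat\Omega_{gj}$ on $\mathcal K$. The $m$ largest groups serve as a pilot sample. With $\overline\theta_j=m^{-1}\sum_{g\leq m}\widehat\theta_{gj}$, put
\[
\check\Sigma_0=\frac1m\sum_{g\leq m}\Big[\av(\widehat\theta_{gj}-\overline\theta_j)(\widehat\theta_{gj^*}-\overline\theta_{j^*})'-\mathbb I(J=1)\frac{\widetilde\Omega_{g1}}{n_g}\Big],
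\qquad
\check\Omega=\frac1m\sum_{g\leq m}\widetilde\Omega_{g1}.
\]
For $J=1$, $\check\Sigma_0$ is the moment estimator used by \citet{gw}, computed on the pilot. For $J=2$ it is the classical split-half covariance. Let $\check\Sigma$ be $\check\Sigma_0$ with its negative eigenvalues set to zero, and let $\widehat\rho^{\,2}=\sum_{g>m}r_g(\check\Sigma)$. Given a threshold $\eta$, the other groups receive the weights
\[
\widehat W_{gj}=\Big(\check\Sigma+\frac{M_{gj}}{n_g}\Big)^{-1},\qquad
M_{gj}=\begin{cases}\widetilde\Omega_{gj^*}&\text{if }\widehat\rho\leq2\eta\quad\text{(precision weights),}\\ \check\Omega&\text{if }\widehat\rho>2\eta\quad\text{(size weights).}\end{cases}
\]
With $\widehat W=\sum_{g>m}\av\widehat W_{gj}$, the estimator and its estimated variance are
\begin{equation}\label{est}
\widehat\theta=\widehat W^{-1}\sum_{g>m}\av\widehat W_{gj}\widehat\theta_{gj},\qquad
\widehat V=\widehat W^{-1}\Big[\sum_{g>m}\av\widehat W_{gj}\Big(\check\Sigma+\frac{\widetilde\Omega_{gj^*}}{n_g}\Big)\widehat W_{gj}\Big]\widehat W^{-1}.
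\end{equation}
The deterministic sequences $m=m_N$ and $\eta=\eta_N$ must satisfy
\begin{equation}\label{tune}
m\to\infty,\qquad \sum_{g\leq m}n_g=o(N),\qquad \eta\to0,\qquad \eta^2mn_m^2/N\to\infty .
\end{equation}

\section{Main assumptions}\label{Ass}

Norms are Euclidean for vectors and operator norms for matrices. Fix $p\in(2,4]$ and $v>0$. The $\theta_g$ take values in a convex set $\mathcal T$, which therefore contains $\theta$. The following bounds are imposed for all $g$, $j$ and $N$.

\subparagraph{Assumption He.} \emph{The $\delta_g$ are i.i.d.\ and centered, their variance $\Sigma$ is any positive semidefinite matrix, and $\E^{1/p}|u'\delta_g|^p\leq\kappa(u'\Sigma u)^{1/2}$ for all $u$.}

\subparagraph{Assumption E.} \emph{$\E^{1/p}\|\sqrt{n_g}\,\widehat\varepsilon_{gj}\|^p\leq\kappa$. Almost surely, $\|B_{gj}(\theta_g)\|\leq\kappa$ and}
\[
\big\|J^{-1}n_g\Var(\widehat\varepsilon_{gj}\mid\theta_g)-\Omega_g(\theta_g)\big\|\leq\kappa n_g^{-v}.
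\]

\subparagraph{Assumption V.} \emph{The deterministic map $\Omega_g:\mathcal T\to\mathcal K$ is $\kappa$-Lipschitz, and $\E\|\widehat\Omega_{gj}-\Omega_g(\theta_g)\|^2\leq\kappa^2/n_g$.}

\subparagraph{Assumption S.} \emph{If $J=2$, the two reports of group $g$ are independent given $\theta_g$. In Scheme II, $\tau\mapsto\E[f(\widehat\Omega_{gj})\mid\theta_g=\tau]$ is $\kappa$-Lipschitz on $\mathcal T$ for every real $1$-Lipschitz $f$. In Scheme III, $\widehat\Omega_{gj}$ is independent of $\theta_g$.}

\subparagraph{Assumption G.} \emph{$n_1=o(N)$ and $\sum_{g=1}^G n_g^{1-2b}\to0$.}

\medskip
For a given scheme, $\Ck$ denotes the class of data generating processes which satisfy He, E, V and S. They may vary with $N$. Constants $C$ and $c$ are positive and depend neither on $N$ nor on the member of $\Ck$. For positive definite matrices, $X\simeq Y$ means $Y^{-1/2}XY^{-1/2}=\Id+\op(1)$.

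\subparagraph{Moments.}
In Scheme I, and up to the value of $\kappa$, Assumptions He, E and V follow from the assumptions with the same names in \citet{gw}. For V, apply the mean value inequality to their $\widehat\Omega_g(\widehat\theta_g)-\widehat\Omega_g(\theta_g)$, as they do. They require eight moments, whereas we need $p>2$ for the estimates and two for the variance estimates.

\subparagraph{Heterogeneity.}
\citet{gw} also require $\smax\leq\kappa\smin$. This excludes a vector with some homogeneous and some heterogeneous entries, and their weights can fail without it. Take $D=2$, $\theta=0$, $n_g=n$, unbiased Gaussian estimates, and $\zeta_g$ uniform on $\{-1,0,1\}$. Let
\[
\delta_g=\big(\zeta_g,\;n^{-1/2}(\zeta_g^2-2/3)\big)',\qquad \Omega_g(\tau)=\mathrm{Diag}(1,1+\tau_1^2),\qquad\mathcal T=[-1,1]^2 .
\]
Then $W_g^\star$ is diagonal. Its second entry $n/(11/9+\zeta_g^2)$ is negatively correlated with the second entry of $\delta_g$. The $W^\star$-weighted mean thus has an error $-n^{-1/2}(c+\op(1))$ in that coordinate, against a nominal standard error of order $N^{-1/2}$. Its $t$-statistic diverges however slowly $G$ grows.

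\subparagraph{Split samples.}
The Lipschitz condition in Assumption S is vacuous under homogeneity and holds in regular models. Indeed, suppose that the moment bound in V holds conditionally on $\theta_g$. Suppose also that the Hellinger distance between the laws of the group data at two parameter values a distance $x$ apart is at most $C\sqrt{n_g}\,x$. By the Cauchy--Schwarz inequality, the two expectations of $f(\widehat\Omega_{gj})$ then differ by at most $C\min(1,\sqrt{n_g}\,x)(n_g^{-1/2}+x)\leq2Cx$. Scheme III covers linear regressions whose regressors and errors are independent of the random coefficients, because the residuals do not depend on $\theta_g$.

\subparagraph{Group sizes.}
Assumption G implies $n_G\to\infty$ and $G=o(N)$, but does not bound $n_1/n_G$. It also makes \eqref{tune} feasible. Appendix \ref{Prelim} shows that a suitable $m$ exists for every $\eta\to0$ with $\eta^4N/(n_1+G)\to\infty$. In particular, $\eta$ may vanish arbitrarily slowly.

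\section{Main results}\label{Res}

Proposition \ref{Bias} shows that the index \eqref{rho} controls the bias caused by precision weights. Proposition \ref{Pilot} shows that the pilot can tell whether the index is small. Together they lead to Theorem \ref{Main}, and Theorem \ref{Lower} is its converse.

\subsection{The bias due to estimated weights}

We standardize each group by its own matrix, so that groups of different sizes and directions with different degrees of heterogeneity can be treated together. Let $\Sigma_1$ be a deterministic positive semidefinite matrix and define
\begin{equation}\label{norm}
A_g=\Sigma_1+\frac{\Id}{n_g},\quad
w_g(M)=A_g^{1/2}\Big(\Sigma_1+\frac M{n_g}\Big)^{-1}A_g^{1/2},\quad
Z_{gj}=A_g^{-1/2}(\delta_g+\widehat\varepsilon_{gj}).
\end{equation}
Let $\overline\Omega_g=\E[\Omega_g(\theta_g)]$.

\begin{proposition}\label{Bias}
Suppose that Assumptions He, E, V and S hold and that $\frac12(\Sigma+\Id/n_g)\preccurlyeq A_g\preccurlyeq2(\Sigma+\Id/n_g)$. Then $\E\|Z_{gj}\|^p\leq C$ and
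\begin{align}
\big\|\E[w_g(\widetilde\Omega_{gj^*})Z_{gj}]\big\|^2&\leq C\,r_g(\Sigma),\label{b1}\\
\E\big\|w_g(\widetilde\Omega_{gj})-w_g(\overline\Omega_g)\big\|^2&\leq C\,\big(r_g(\Sigma)+1/n_g\big).\label{b2}
\end{align}
\end{proposition}

The two sources of bias, estimation of $\Omega_g$ and its dependence on $\theta_g$, were identified by \citet[Propositions 4.1 and 4.2]{gw}. Splitting removes the first. The second remains, which is why $d_g=\smax$ in Scheme II.

\subsection{Variance estimation}

\begin{proposition}\label{Pilot}
Suppose that Assumption G and \eqref{tune} hold. There is a deterministic $e_N\to0$ such that, with probability tending to one uniformly over $\Ck$,
\begin{gather}
(1-e_N)\Big(\Sigma+\frac{\Id}{n_g}\Big)\preccurlyeq\check\Sigma+\frac{\Id}{n_g}\preccurlyeq(1+e_N)\Big(\Sigma+\frac{\Id}{n_g}\Big)\quad\text{for all }g>m,\label{p1}\\
\rho_N(\Sigma)\leq\eta\ \Longrightarrow\ \widehat\rho\leq2\eta\ \Longrightarrow\ \sum_{g>m}r_g(\Sigma)\leq9\eta^2.\label{p2}
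\end{gather}
\end{proposition}

Taking the largest groups as the pilot is what makes \eqref{p1} hold without balance. In Scheme II, \eqref{p2} requires estimating a small $\Sigma$ with an error $\op(N^{-1/2})$, which is far below $1/n$ when $G$ is large. The split-half covariance achieves this because it subtracts no estimated sampling variance.

\subsection{Optimal inference}

\begin{theorem}\label{Main}
Consider any of the three schemes, and suppose that Assumption G and \eqref{tune} hold.
\begin{enumerate}
\item[(i)] $\widehat V^{-1/2}(\widehat\theta-\theta)$ converges in distribution to $\mathcal N(0,\Id)$, uniformly over $\Ck$.
\item[(ii)] Uniformly over the members of $\Ck$ with $\rho_N(\Sigma)\leq\eta$ or $n_G\smin\geq1/\eta$,
\[
\widehat V\simeq V^\star\qquad\text{and}\qquad\Big[\sum_{g=1}^GW_g^\star\Big]^{1/2}(\widehat\theta-\theta)\stackrel{d}{\longrightarrow}\mathcal N(0,\Id).
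\]
\item[(iii)] Uniformly over $\Ck$, $\widehat V\preccurlyeq CV^\star$ with probability tending to one. If the groups have equal sizes, then also $\widehat V\preccurlyeq(1+\op(1))V^{EW}$.
\end{enumerate}
\end{theorem}

\paragraph{The range of Guerre and Wang.}
If $\smax\leq\kappa\smin$, then $\rho_N^2(\Sigma)\leq\kappa\sum_g1/n_g$. Suppose that
\begin{equation}\label{old}
n_1=o(N)\qquad\text{and}\qquad\sum_{g=1}^G n_g^{1-2\min(b,1)}\to0,
\end{equation}
and choose $\eta\geq(\sum_g1/n_g)^{1/4}$. Part (ii) then applies to every such $\Sigma$, including $\Sigma=0$, with a single report per group. For balanced groups and diverging $G$, \eqref{old} is exactly the growth condition of \citet[Theorem 4.5]{gw}. Hence $\widehat\theta$ satisfies both of their limit theorems with their optimal variance, under weaker assumptions.

\paragraph{More groups.}
For balanced groups, part (i) holds if $G=o(N^{1-1/(2b)})$. For instance, a bias correction which achieves $b=2$ raises the admissible number of groups from $o(N^{1/2})$ to $o(N^{3/4})$. Unbiased estimators allow $G$ to be any power of $n$. In Scheme III the oracle variance is attained on this whole range, for every $\Sigma$. In Scheme II it is attained whenever $\smax\leq\eta N^{-1/2}$, and also under strong heterogeneity. With $b=3/2$ and $\Sigma=0$, this gives the range and the efficiency of \citet{gc}, now with inference which remains valid when homogeneity fails.

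\paragraph{The constant $\kappa$.}
The estimator uses $\kappa$ only in the projection on $\mathcal K$. Since the classes $\Ck$ increase with $\kappa$, a diagonal argument gives projection levels $\kappa_N\to\infty$ for which (i) and (ii) hold for every fixed $\kappa$.

\subsection{Lower bounds for arbitrary procedures}

Let $D=1$ and $n_g=n$, with $n$ even and $n,G\to\infty$. Then
\begin{equation}\label{scalar}
\rho_N^2(\Sigma)=\frac{G/n}{1+n\Sigma}\quad\text{in Scheme I},\qquad
\rho_N^2(\Sigma)=\frac{N\Sigma^2}{(1+n\Sigma)^3}\quad\text{in Scheme II}.
\end{equation}
In Scheme I, a statistic is any function of the reports. In Schemes II and III it may be any function of all $N$ observations. A \emph{Gaussian procedure} is a pair of statistics $(\widetilde\theta,\widetilde V)$, with $\widetilde V>0$, such that $\widetilde V^{-1/2}(\widetilde\theta-\theta)$ converges to $\mathcal N(0,1)$ uniformly over $\Ck$.

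Fix a heterogeneity variance $\sigma=\sigma_N\in[0,1]$. Fix also a distribution $F$ of group variances, with a continuous positive density on an interval $[a_0,a_1]\subset(0,\infty)$. With $s=n\sigma$, define the harmonic and arithmetic means
\[
v_H=\Big(\int\frac{dF(\omega)}{s+\omega}\Big)^{-1}<\;v_A=\int(s+\omega)\,dF(\omega).
\]
Let $\overline t=a_0/n$ in Scheme I, $\overline t=\sigma$ in Scheme II and $\overline t=0$ in Scheme III.

\begin{theorem}\label{Lower}
For $\kappa$ large enough, depending only on $F$, there are distributions $Q_{\theta,t}$, $|\theta|\leq1$, $|t|\leq\overline t$, with the following properties. Each is a mixture of members of $\Ck$ which have mean parameter $\theta$, unbiased group estimators and $\Sigma=\sigma+O(t^2)$.
\begin{enumerate}
\item[(i)] $NV^\star/v_H$ and $NV^{EW}/v_A$ tend to one in $Q_{0,0}$-probability. If $s$ is bounded, this holds under $Q_{\theta,t}$ uniformly in $(\theta,t)$.
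\item[(ii)] For every Gaussian procedure and every $\epsilon\in(0,1)$,
\[
\limsup_{N}Q_{0,0}\big(\widetilde V\leq(1-\epsilon)V^\star\big)<1 .
\]
If $\liminf_N\rho_N(\sigma)>0$, the same holds with $V^{EW}$ in place of $V^\star$.
\item[(iii)] If $s$ is bounded, every estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta,t}\,N\,\E_{Q_{\theta,t}}\big[(\widetilde\theta-\theta)^2\big]\geq\Big[\frac1{v_A}+\frac{1/v_H-1/v_A}{1+c\rho_N^2(\sigma)}+\frac{\pi^2}N\Big]^{-1}.
\]
\end{enumerate}
\end{theorem}

The two theorems determine the smallest variance compatible with Gaussian inference. It is $V^\star$ if $\rho_N\to0$, and $V^{EW}$ if $\liminf\rho_N>0$. The estimator \eqref{est} attains the first value when $\eta$ vanishes slowly enough that $\rho_N\leq\eta$, and attains the second for any admissible $\eta$. Table \ref{Tab} displays the cases beyond $G=o(n)$. By part (iii), giving up Gaussian inference does not help when $\rho_N\to\infty$: no estimator then has a smaller worst-case mean squared error than the unweighted mean, to first order.

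\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& $\Sigma\ll N^{-1/2}$ & $N^{-1/2}\lesssim\Sigma\lesssim1/n$ & $\Sigma\gg1/n$\\
\midrule
Scheme I & $V^{EW}$ & $V^{EW}$ & $V^\star\simeq V^{EW}$\\
Scheme II & $V^\star$ & $V^{EW}$ & $V^\star\simeq V^{EW}$\\
Scheme III & $V^\star$ & $V^\star$ & $V^\star\simeq V^{EW}$\\
\bottomrule
\end{tabular}
\caption{Optimal variance when $\liminf G/n>0$ and $G=o(n^{2b-1})$.}\label{Tab}
\end{table}

\paragraph{The role of $G=o(n)$.}
The middle column of Table \ref{Tab} is empty exactly when $G=o(n)$. The Scheme II bound is proved in the model $X_i\mid\theta_g\sim\mathcal N(\theta_g,\Omega_g(\theta_g))$, where sample means and variances satisfy the assumptions of \citet{gw}. At $\sigma=1/n$, \eqref{scalar} gives $\rho_N^2=G/(8n)$. So unless $G=o(n)$, no procedure is valid and has the oracle variance over their whole class, even if it uses the raw data.

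\paragraph{The role of $G=o(n^{2b-1})$.}
This condition cannot be relaxed for root-$N$ Gaussian inference from the reports. Under homogeneity, Gaussian reports have the same law for $(\theta,B_{gj})=(0,0)$ and for $(\theta,B_{gj})=(-n^{-b},1)$. The two $t$-statistics differ by $n^{-b}\widetilde V^{-1/2}>0$. If both have the same limit law, comparing the expectations of their arctangents shows that this difference is $\op(1)$. When $\widetilde V=\Op(1/N)$, this forces $Gn^{1-2b}\to0$.

\section{Concluding remarks}\label{Conc}

Uniformly valid Gaussian inference remains possible as long as the biases of the group estimators are negligible. Whether it can also exploit differences in precision depends on the index \eqref{rho}, which the data reveal accurately enough to choose the weights.

The results have limits. The lower bounds concern a scalar parameter and equal sizes, and we do not claim that the index is sharp for unbalanced groups or an ill-conditioned $\Sigma$. For a given threshold, sequences with $\eta<\rho_N\to0$ receive valid inference but possibly not the oracle variance. When $\rho_N$ has a finite positive limit, Theorem \ref{Lower}(iii) bounds the minimax mean squared error without giving its exact value. Finally, setting the pilot aside has no first-order cost, but its finite-sample cost and the practical choice of $\eta$ have not been studied.

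\appendix
\section{Proof section}

Uniform statements are proved along an arbitrary sequence of members of $\Ck$. The projection on the convex set $\mathcal K$ is nonexpansive in Frobenius norm. Hence Assumptions V and S hold for $\widetilde\Omega_{gj}$, with $C$ in place of $\kappa$. The relation $\simeq$ is preserved by inversion and by congruence.

\subsection{Two preliminary facts}\label{Prelim}

\paragraph{Choice of the pilot.}
Let $\epsilon=((n_1+G)/N)^{1/4}$, which tends to zero, and suppose $\eta/\epsilon\to\infty$. For $k=1,2$, let $m_k$ be the largest index with $\sum_{g\leq m_k}n_g\leq k\epsilon N$. Then $m_1+1>\epsilon N/n_1\to\infty$. Let $m$ maximize $gn_g^2$ over $m_1<g\leq m_2$. For large $N$,
\[
\frac{\epsilon N}2\leq\epsilon N-n_1\leq\sum_{m_1<g\leq m_2}n_g\leq\sqrt m\,n_m\sum_{g\leq G}g^{-1/2}\leq2n_m\sqrt{mG}.
\]
So $mn_m^2/N\geq\epsilon^2N/(16G)\geq1/(16\epsilon^2)$, and \eqref{tune} holds.

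\paragraph{Square roots.}
We use the following fact, known in a sharper form from \citet{mathias}:
\begin{equation}\label{sqrt}
X\simeq Y\quad\Longrightarrow\quad X^{1/2}Y^{-1/2}=\Id+\op(1).
\end{equation}
To prove it, note that $U=X^{1/2}-Y^{1/2}$ solves $X^{1/2}U+UY^{1/2}=X-Y$. If $x$ and $y$ are unit eigenvectors of $X^{1/2}$ and $Y^{1/2}$ with eigenvalues $\alpha$ and $\beta$, then
\[
|x'UY^{-1/2}y|=\frac{|x'(X-Y)y|}{(\alpha+\beta)\beta}\leq\|X^{-1/2}(X-Y)Y^{-1/2}\|\leq\|X^{-1/2}Y^{1/2}\|\,\|Y^{-1/2}XY^{-1/2}-\Id\|.
\]
The right side is $\op(1)$, and $x$ and $y$ range over orthonormal bases.

\subsection{Proof of Proposition \ref{Bias}}

The moment bound on $Z_{gj}$ follows from Assumptions He and E, since $A_g\succcurlyeq\Sigma/2$ and $A_g\succcurlyeq\Id/n_g$. Put $R_g=(n_gA_g)^{-1/2}$, so that $\|R_g\|\leq1$ and $\|R_g\|^2\leq2/(1+n_g\smin)$. For $M\in\mathcal K$ we have $w_g(M)\in\mathcal K$ and
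\begin{equation}\label{w}
w_g(M)=[\Id+R_g(M-\Id)R_g]^{-1}=\Id-R_gK_g(M)R_g,
\end{equation}
where $K_g(M)=(M-\Id)-(M-\Id)R_gw_g(M)R_g(M-\Id)$. Moreover,
\[
w_g(M_1)-w_g(M_2)=-w_g(M_1)R_g(M_1-M_2)R_gw_g(M_2).
\]
Thus $w_g$ is $C\|R_g\|^2$-Lipschitz on $\mathcal K$, and $K_g$ is bounded by $C$ and is $C$-Lipschitz.

\paragraph{The bound \eqref{b2}.}
Assumption V gives $\E\|\Omega_g(\theta_g)-\overline\Omega_g\|^2\leq C\smax$, hence
\begin{equation}\label{om}
\E\|\widetilde\Omega_{gj}-\overline\Omega_g\|^2\leq C(\smax+1/n_g).
\end{equation}
So the left side of \eqref{b2} is at most $C(\smax+1/n_g)/(1+n_g\smin)^2$. This ratio equals $r_g$ in Scheme I. It is at most $r_g+2/n_g$ in Scheme II, because $\smax\leq n_g\smax^2/(1+n_g\smax)+1/n_g$. In Scheme III, $\widetilde\Omega_{gj}$ and $\Omega_g(\theta_g)$ are independent. The variance of each entry of $\Omega_g(\theta_g)$ is then at most that of the same entry of their difference, which is at most $C/n_g$. Hence \eqref{om} holds without $\smax$, and \eqref{b2} follows.

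\paragraph{The bound \eqref{b1}.}
Since $\E Z_{gj}=0$, \eqref{w} gives, for any deterministic matrix $K^0$,
\[
\E[w_g(\widetilde\Omega_{gj^*})Z_{gj}]=-R_g\,\E\big[(K_g(\widetilde\Omega_{gj^*})-K^0)R_gZ_{gj}\big].
\]
In Scheme I take $K^0=K_g(\overline\Omega_g)$. By \eqref{om} and the Cauchy--Schwarz inequality, the squared norm is at most $C\|R_g\|^4(\smax+1/n_g)\leq Cr_g$.

If $J=2$, let $k(\tau)=\E[K_g(\widetilde\Omega_{gj^*})\mid\theta_g=\tau]$ and take $K^0=k(\theta)$. Conditional independence removes $\widehat\varepsilon_{gj}$ and leaves
\[
-R_g\,\E\big[(k(\theta_g)-k(\theta))R_gA_g^{-1/2}\delta_g\big].
\]
In Scheme III, $k$ is constant and this is zero. In Scheme II, $k$ is $C$-Lipschitz, so the squared norm is at most
\[
C\|R_g\|^4\,\E\|\delta_g\|^2\,\mathrm{tr}(A_g^{-1}\Sigma)\leq C\|R_g\|^4\,\smax\,\frac{n_g\smax}{1+n_g\smax}\leq Cr_g .
\]
This completes the proof. \hfill$\Box$

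\subsection{Proof of Proposition \ref{Pilot}}

Let $h=1/n_m$ if $J=1$ and $h=\min(1/n_m,\eta/\sqrt N)$ if $J=2$. Put $A=\Sigma+h\Id$. We first show that
\begin{equation}\label{rel}
A^{-1/2}(\check\Sigma_0-\Sigma)A^{-1/2}=\op(1).
\end{equation}
Let $q=1/(hn_m)\geq1$. By \eqref{tune}, $q=o(\sqrt m)$. We also have $n_m^{-2b}=o(h)$. Indeed, $h\geq1/(mn_m)\geq1/N$ for large $N$, while $n_m^{-2b}\sum_{g>m}n_g\leq\sum_gn_g^{1-2b}\to0$ gives $n_m^{-2b}=o(1/N)$.

For $g\leq m$, write $A^{-1/2}(\widehat\theta_{gj}-\theta)=x_{gj}+y_{gj}$, where
\[
x_{gj}=A^{-1/2}\big(\delta_g+B_{gj}(\theta_g)n_g^{-b}\big),\qquad y_{gj}=A^{-1/2}\widehat\varepsilon_{gj}.
\]
The bias part of $x_{gj}$ is bounded by $\kappa n_m^{-b}h^{-1/2}=o(1)$, and $\E\|A^{-1/2}\delta_g\|^p\leq C$. The weak law of large numbers for independent variables with bounded moments of order $p/2>1$ yields
\[
\frac1m\sum_{g\leq m}x_{gj}x_{gj^*}'=A^{-1/2}\Sigma A^{-1/2}+\op(1).
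\]
Given $\theta_g$, the vector $y_{gj}$ is centered with $\E[\|y_{gj}\|^2\mid\theta_g]\leq Cq$. Hence the pilot averages of $x_{gj}y_{gj^*}'$ and of $x_{gj}+y_{gj}$ are $\Op(\sqrt{q/m})+o(1)=\op(1)$.

If $J=2$, $y_{g1}y_{g2}'$ is centered with second moment at most $Cq^2$, so its average is $\Op(q/\sqrt m)=\op(1)$. If $J=1$, the matrices $y_{g1}y_{g1}'-A^{-1/2}\widetilde\Omega_{g1}A^{-1/2}/n_g$ have bounded moments of order $p/2$ and means $O(n_m^{-v}+n_m^{-1/2})$, so their average is $\op(1)$. This proves \eqref{rel}.

\paragraph{The bound \eqref{p1}.}
As \eqref{rel} is uniform, there is $e_N\to0$ such that its left side has norm at most $e_N/2$ with probability tending to one uniformly. On this event $\check\Sigma_0\succcurlyeq-(e_N/2)h\Id$, so $0\preccurlyeq\check\Sigma-\check\Sigma_0\preccurlyeq(e_N/2)h\Id$. Therefore
\begin{equation}\label{rel2}
-e_N(\Sigma+h\Id)\preccurlyeq\check\Sigma-\Sigma\preccurlyeq e_N(\Sigma+h\Id).
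\end{equation}
Since $h\leq1/n_g$ for $g>m$, this gives \eqref{p1}.

\paragraph{The implications \eqref{p2}.}
They are trivial in Scheme III. Otherwise, by \eqref{p1}, replacing $\Sigma$ with $\check\Sigma$ multiplies $1+n_g\smax$ and $1+n_g\smin$ by factors in $[1-e_N,1+e_N]$. It changes $d_g$ by at most $e_Nd_g$ in Scheme I. By \eqref{rel2}, it changes $d_g$ by at most $e_N(d_g+\eta/\sqrt N)$ in Scheme II. In both cases,
\[
\big|r_g^{1/2}(\check\Sigma)-r_g^{1/2}(\Sigma)\big|\leq Ce_N\big(r_g^{1/2}(\Sigma)+\eta\sqrt{n_g/N}\big),\qquad g>m.
\]
With $\rho_*^2=\sum_{g>m}r_g(\Sigma)\leq\rho_N^2(\Sigma)$, the Minkowski inequality gives $|\widehat\rho-\rho_*|\leq Ce_N(\rho_*+\eta)$. Both implications follow for large $N$. \hfill$\Box$

\subsection{Proof of Theorem \ref{Main}}

Condition on any sequence of pilot samples satisfying \eqref{p1} and \eqref{p2}. By Proposition \ref{Pilot}, it suffices to prove the claims conditionally along each such sequence. The other groups are independent of the pilot, and $\check\Sigma$, $\check\Omega$ and the choice of weights are now deterministic. Passing to subsequences, we may assume that this choice is the same for all $N$. Sums and maxima are over $g>m$ unless indicated.

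\paragraph{Standardization.}
Use \eqref{norm} with $\Sigma_1=\check\Sigma$. Let $H=\sum A_g^{-1}$ and $P_g=H^{-1/2}A_g^{-1/2}$. These matrices are functions of $\check\Sigma$, so they are symmetric and commute. For $x\geq0$,
\[
\frac{n_g/(1+n_gx)}{\sum_{l>m}n_l/(1+n_lx)}\leq\frac{n_1/(1+n_1x)}{\sum_{l>m}n_l/(1+n_1x)}=\frac{n_1}{\sum_{l>m}n_l}.
\]
Consequently,
\begin{equation}\label{P}
\sum P_g^2=\Id,\qquad\sum\|P_g\|^2\leq D,\qquad\max\|P_g\|\to0 .
\end{equation}
Write $w_{gj}=w_g(M_{gj})$. Then $H^{1/2}(\widehat\theta-\theta)=\widehat L^{-1}\widehat T$ and $H^{1/2}\widehat VH^{1/2}=\widehat L^{-1}\widehat\Gamma\widehat L^{-1}$, where
\begin{gather*}
\widehat L=\sum\av P_gw_{gj}P_g,\qquad
\widehat\Gamma=\sum\av P_gw_{gj}\,w_g(\widetilde\Omega_{gj^*})^{-1}w_{gj}P_g,\\
\widehat T=\sum\av P_gw_{gj}\big(Z_{gj}+A_g^{-1/2}B_{gj}(\theta_g)n_g^{-b}\big).
\end{gather*}
Let $\overline w_g=w_g(\overline\Omega_g)$ for precision weights and $\overline w_g=w_g(\check\Omega)$ for size weights. In both cases,
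\begin{equation}\label{key}
\sum\big\|\E[w_{gj}Z_{gj}]\big\|^2\leq C\eta^2,\qquad\max\E\|w_{gj}-\overline w_g\|^2\leq C(\eta^2+1/n_G)\to0 .
\end{equation}
For precision weights this follows from Proposition \ref{Bias} and \eqref{p2}. For size weights both left sides are zero.

\paragraph{Effects of bias.}
By \eqref{P} and the Cauchy--Schwarz inequality, the terms of $\widehat T$ containing $B_{gj}$ have total norm at most $C(\sum n_g^{1-2b})^{1/2}\to0$. Next consider $\sum P_g(w_{gj}-\overline w_g)Z_{gj}$ for a fixed $j$. Its mean is $\sum P_g\E[w_{gj}Z_{gj}]$, which is $O(\eta)$ by \eqref{P} and \eqref{key}. The terms are independent and the weights are bounded. By the H\"older inequality, the trace of its variance is at most
\[
\sum\|P_g\|^2\,\E\big[\|w_{gj}-\overline w_g\|^2\|Z_{gj}\|^2\big]\leq C\max\big(\E\|w_{gj}-\overline w_g\|^2\big)^{1-2/p}\to0 .
\]
Hence $\widehat T=\sum P_g\overline w_gZ_g+\op(1)$, where $Z_g=\av Z_{gj}$.

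\paragraph{Central limit theorem.}
Define the deterministic matrices
\[
L=\sum P_g\overline w_gP_g,\qquad\Gamma=\sum P_g\overline w_g\,w_g(\overline\Omega_g)^{-1}\overline w_gP_g .
\]
Their eigenvalues lie in $[\kappa^{-3},\kappa^3]$. By Assumptions E and S,
\[
\Var(\delta_g+\av\widehat\varepsilon_{gj})=\Sigma+\overline\Omega_g/n_g+O(n_g^{-1-v}).
\]
With \eqref{p1}, this gives $\Var(Z_g)=w_g(\overline\Omega_g)^{-1}+o(1)$ uniformly in $g$. So the centered sum $\sum P_g\overline w_gZ_g$ has variance $\Gamma+o(1)$. The Lyapunov condition holds because $\sum\E\|P_g\overline w_gZ_g\|^p\leq C\max\|P_g\|^{p-2}\to0$. Therefore $\Gamma^{-1/2}\widehat T$ converges to $\mathcal N(0,\Id)$.

\paragraph{Variance estimation and part (i).}
By \eqref{P} and \eqref{key}, replacing $w_{gj}$ with $\overline w_g$ changes $\widehat L$ and $\widehat\Gamma$ by $\op(1)$. By \eqref{w},
\[
w_g(\widetilde\Omega_{gj})^{-1}-w_g(\overline\Omega_g)^{-1}=R_g(\widetilde\Omega_{gj}-\overline\Omega_g)R_g .
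\]
These matrices are bounded and independent across $g$, with means $O(n_g^{-1/2})$. Since $\sum\|P_g\|^4\to0$, we obtain $\widehat L=L+\op(1)$ and $\widehat\Gamma=\Gamma+\op(1)$.

Thus $\widehat V\simeq V_0$, where $V_0=H^{-1/2}L^{-1}\Gamma L^{-1}H^{-1/2}$. The deterministic matrix $O_N=V_0^{-1/2}H^{-1/2}L^{-1}\Gamma^{1/2}$ is orthogonal, and
\[
V_0^{-1/2}(\widehat\theta-\theta)=O_N\Gamma^{-1/2}L\widehat L^{-1}\widehat T\stackrel{d}{\longrightarrow}\mathcal N(0,\Id).
\]
Part (i) now follows from \eqref{sqrt}.

\paragraph{Parts (ii) and (iii).}
Because the sizes are ordered,
\[
\sum_{g\leq m}W_g^\star\preccurlyeq\kappa\Big(\sum_{g\leq m}n_g\Big)(\Id+n_m\Sigma)^{-1},\qquad
\sum_{g>m}W_g^\star\succcurlyeq\frac1\kappa\Big(\sum_{g>m}n_g\Big)(\Id+n_m\Sigma)^{-1}.
\]
By \eqref{tune}, $\sum_{g>m}W_g^\star\simeq(V^\star)^{-1}$. Together with \eqref{p1}, this gives
\[
(H^{1/2}V^\star H^{1/2})^{-1}\simeq L^\star:=\sum P_gw_g(\Omega_g(\theta_g))P_g\in\mathcal K .
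\]
Since $H^{1/2}\widehat VH^{1/2}$ is bounded, $\widehat V\preccurlyeq CV^\star$ with probability tending to one.

For precision weights, $\widehat\Gamma=\widehat L$, and $\widehat L-L^\star=\Op(n_G^{-1/2})$ by Assumption V. Hence $\widehat V\simeq V^\star$. By \eqref{p2}, these weights are chosen when $\rho_N(\Sigma)\leq\eta$. If instead $n_G\smin\geq1/\eta$, then $\max\|R_g\|\to0$. By \eqref{w}, $\widehat L$, $\widehat\Gamma$ and $L^\star$ then all tend to $\Id$, so $\widehat V\simeq V^\star$ for either choice of weights. The limit theorem in (ii) follows from (i) and \eqref{sqrt}.

Finally, let all sizes equal $n$. Precision weights give $\widehat V\simeq V^\star\preccurlyeq V^{EW}$. Size weights give $\widehat V=(G-m)^{-2}\sum\av(\check\Sigma+\widetilde\Omega_{gj}/n)\simeq V^{EW}$, by \eqref{p1}, Assumption V and $m=o(G)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{Lower}}

We construct a family in which the estimates are slightly correlated with their variances, although every group satisfies the assumptions. Let $f$ and $\overline\omega$ be the density and the mean of $F$.

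\paragraph{A coupling.}
Let $0<d\leq1$ and $|t|\leq d$. Draw $\omega\sim F$ and $\xi\mid\omega\sim\mathcal N(t(\omega-\overline\omega),d)$. Then $\xi$ is centered, $\Var(\xi)=d+t^2\Var(\omega)$ and $\E^{1/8}|\xi|^8\leq C\sqrt d$. Let $T(u,x)$ be the $u$-quantile of $\omega$ given $\xi=x$. If $U$ is uniform on $(0,1)$ and independent of $\xi$, then $(\xi,T(U,\xi))$ has the law of $(\xi,\omega)$. We claim that
\begin{equation}\label{lip}
|\partial_xT(u,x)|\leq C|t|/d\leq C .
\end{equation}

The conditional density is $q_\lambda(\omega)\propto f_t(\omega)e^{\lambda\omega}$, where $\lambda=tx/d$ and $f_t(\omega)=f(\omega)e^{-t^2(\omega-\overline\omega)^2/(2d)}$. As $t^2\leq d$, the ratio $\max f_t/\min f_t$ is bounded. If $\mu_\lambda$ is the mean of $q_\lambda$, then
\[
\partial_\lambda\int_{a_0}^yq_\lambda(\omega)\,d\omega=\int_{a_0}^y(\omega-\mu_\lambda)q_\lambda(\omega)\,d\omega=-\int_y^{a_1}(\omega-\mu_\lambda)q_\lambda(\omega)\,d\omega .
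\]
We have $q_\lambda(\omega)\leq Cq_\lambda(y)$ for all $\omega\leq y$ when $\lambda\geq0$, and for all $\omega\geq y$ when $\lambda<0$. The derivative is therefore at most $Cq_\lambda(y)$ in absolute value. The implicit function theorem gives \eqref{lip}. If $d=t=0$, set $\xi=0$ and $T(u,x)=F^{-1}(u)$.

\paragraph{The family.}
Fix $u_1,\dots,u_G\in(0,1)$, and let the $\xi_g$ be independent copies of $\xi$. Put $\omega_g=T(u_g,\xi_g)$.

In Schemes II and III, take $d=\sigma$, $\delta_g=\xi_g$ and $\Omega_g(\tau)=T(u_g,\tau-\theta)$, so that $\Omega_g(\theta_g)=\omega_g$. Given $\theta_g$, the observations of group $g$ are i.i.d.\ $\mathcal N(\theta_g,\omega_g)$. The reports are the half-sample means and variances. Each $\widehat\Omega_{gj}$ is $\Omega_g(\theta_g)$ times an independent normalized chi-square variable. By \eqref{lip}, Assumptions He, E, V and S hold with $B_{gj}=0$. When $t=0$, $\Omega_g$ is constant, as Scheme III requires. Let $Y_g$ be the mean of the whole group.

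In Scheme I, take $d=a_0/n$. Let $\delta_g\sim\mathcal N(0,\sigma)$, $z_g\sim\mathcal N(0,1)$ and $\xi_g$ be independent, and define the report by
\[
\widehat\Omega_{g1}=\omega_g,\qquad\widehat\varepsilon_{g1}=\xi_g+(\omega_g/n-d)^{1/2}z_g,\qquad Y_g=\widehat\theta_{g1}=\theta+\delta_g+\widehat\varepsilon_{g1}.
\]
The error $\widehat\varepsilon_{g1}$ is centered. Take for $\Omega_g$ the constant $n\Var(\widehat\varepsilon_{g1})=\E[\omega_g]+O(1/n)$. By \eqref{lip}, $\E^{1/8}|\omega_g-\Omega_g|^8\leq Cn^{-1/2}$. So Assumptions He, E and V hold with $B_{g1}=0$.

In each case, let $Q_{\theta,t}$ be the mixture obtained by drawing the $u_g$ independently from the uniform distribution. Under $Q_{\theta,t}$ the pairs $(Y_g,\omega_g)$ are i.i.d., with
\begin{equation}\label{exp}
\omega_g\sim F,\qquad Y_g\mid\omega_g\sim\mathcal N\Big(\theta+t(\omega_g-\overline\omega),\ \frac{s+\omega_g}n\Big).
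\end{equation}
In Scheme I these pairs are the data. In Schemes II and III, reveal the $\omega_g$ in addition to the observations. Given the pairs, the within-group residuals have a law free of $(\theta,t)$. Likelihood ratios and Fisher information are thus those of \eqref{exp} in all schemes.

Part (i) follows from the law of large numbers. For its second sentence, note that $n\Sigma=s+O(nt^2)=s+O(1/n)$ when $s$ is bounded.

\paragraph{Part (ii).}
We use the testing argument of \citet{bahadur}. For a constant $\Delta>0$, let $\theta_N=\Delta\sqrt{v_N/N}$. For the first claim take $(v_N,t_N)=(v_H,0)$. For the second take $(v_N,t_N)=(v_A,\theta_N/v_A)$. In that case $t_N\leq\overline t$ for small $\Delta$ and large $N$, because $Nt_N^2\leq\Delta^2/a_0$ while $N\overline t^{\,2}\geq c\rho_N^2(\sigma)$ by \eqref{scalar}. Write $Q_0=Q_{0,0}$, $Q_1=Q_{\theta_N,t_N}$ and $\Lambda=dQ_1/dQ_0$.

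The conditional mean of $Y_g$ under $Q_1$ is $\theta_N$ in the first case and $\theta_N(s+\omega_g)/v_A$ in the second. Under $Q_0$ and given the $\omega_g$, $\log\Lambda$ is therefore $\mathcal N(-\Delta_N^2/2,\Delta_N^2)$, where respectively
\[
\Delta_N^2=\frac{\Delta^2}G\sum_{g=1}^G\frac{v_H}{s+\omega_g}\qquad\text{and}\qquad\Delta_N^2=\frac{\Delta^2}G\sum_{g=1}^G\frac{s+\omega_g}{v_A}.
\]
In both cases $\Delta_N\to\Delta$ in probability. So $\log\Lambda$ converges to $\mathcal N(-\Delta^2/2,\Delta^2)$, and $Q_1$ is contiguous to $Q_0$ by Le Cam's first lemma \citep[Lemma 6.4]{vdv}.

Uniform convergence over $\Ck$ passes to mixtures, so $Q_0(\widetilde\theta\leq0)\to1/2$. Let $k=e^{-\Delta^2/2}$ and let $\Phi$ be the standard normal distribution function. Then
\[
Q_1(\widetilde\theta\leq0)\geq kQ_0(\widetilde\theta\leq0)-\E_{Q_0}[(k-\Lambda)_+]\longrightarrow\frac k2-\Big(\frac k2-\Phi(-\Delta)\Big)=\Phi(-\Delta).
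\]
Suppose the claim fails. By (i), $Q_0(N\widetilde V\leq(1-\epsilon/2)v_N)\to1$ along a subsequence, and by contiguity the same holds under $Q_1$. On this event, $\widetilde\theta\leq0$ implies $\widetilde V^{-1/2}(\widetilde\theta-\theta_N)\leq-\Delta/\sqrt{1-\epsilon/2}$. Along the subsequence,
\[
\limsup Q_1(\widetilde\theta\leq0)\leq\Phi\big(-\Delta/\sqrt{1-\epsilon/2}\big)<\Phi(-\Delta),
\]
which is a contradiction.

\paragraph{Part (iii).}
With $\gamma=v_A/v_H-1$, the Fisher information for $(\theta,t)$ in \eqref{exp} is the constant matrix
\[
\mathcal I=N\begin{pmatrix}(1+\gamma)/v_A&-\gamma\\-\gamma&v_A\gamma\end{pmatrix}.
\]
Suppose $\overline t>0$. Give $\theta$ and $t$ independent priors with densities $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, for $a=1$ and $a=\overline t$ respectively. The prior information is $\mathcal I_0=\mathrm{Diag}(\pi^2,\pi^2/\overline t^{\,2})$. By the van Trees inequality \citep{gl}, the Bayes quadratic risk of any estimator of $\theta$ is at least the first diagonal entry of $(\mathcal I+\mathcal I_0)^{-1}$. Multiplied by $N$, this entry is the inverse of
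\[
\frac{1+\gamma}{v_A}+\frac{\pi^2}N-\frac{\gamma^2}{v_A\gamma+\pi^2/(N\overline t^{\,2})}
=\frac1{v_A}+\frac{1/v_H-1/v_A}{1+v_A\gamma N\overline t^{\,2}/\pi^2}+\frac{\pi^2}N .
\]
For bounded $s$, the quantity $v_A\gamma=\int(\omega-\overline\omega)^2(s+\omega)^{-1}dF(\omega)$ is bounded away from zero. Since $N\overline t^{\,2}\geq c\rho_N^2(\sigma)$, the bound follows. If $\overline t=0$, then $\rho_N(\sigma)=0$ and the same inequality for $\theta$ alone gives the result. \hfill$\Box$

\end{document}
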